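# Sequential and Fixed Design Regrets by Comparing Two Balls

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wu, Heidari, Grama and Szpankowski proved that, under logarithmic loss, the *fixed design* and *sequential* minimax regrets of Lipschitz generalized linear predictors are both of order $d\log T$ when the dimension is $d=O(T^{1/2-\varepsilon})$. This paper gives a short, self-contained proof of their theorem. Each bound is reduced to the ratio of the volumes of two balls: (i) the lower bound by one variance computation; and (ii) the upper bound by a one-step inequality for the maximum likelihood over a random ball. The proof needs no Shtarkov sum, Stirling estimate, covering number or truncation. It gives explicit bounds for all $d$ and $T$.**

## I. Introduction

Universal source coding measures a code by its excess length over the best code in a reference class [1], [2]. Online learning under logarithmic loss asks the same question when each label comes with a feature vector, and the answer may then depend on whether the features are announced beforehand. The main theorem of Wu, Heidari, Grama and Szpankowski [3, Theorem 2] states that, for Lipschitz generalized linear predictors of moderate dimension, such an announcement changes the regret by at most a constant factor. Our purpose is to simplify the proof.

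*a) Regrets in Information Theory:* A regular family of sources with $d$ parameters has minimax regret of about $\frac d2\log T$ on sequences of length $T$. One way to obtain the lower bound is to evaluate Shtarkov's sum of maximized likelihoods [2], and this is the way taken in [3]. Another, due to Rissanen [4] (see also [5]), observes that no single code can serve many sources that an estimator tells apart. We follow the second.

*b) Regret in Online Learning:* Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\mathcal B$ is the closed unit ball of $\mathbb R^d$. As in [3], let $f:\mathbb R\to[0,1]$ be $L$-Lipschitz, and assume that for some $c>0$

$$[\tfrac12-cb,\ \tfrac12+cb]\subseteq f([-b,b])\qquad\text{for all } 0\le b\le1. \tag{1}$$

In particular, $f(0)=\frac12$ and $L>0$. The hypothesis class is

$$\mathcal H=\{\mathbf x\mapsto f(\langle\mathbf w,\mathbf x\rangle):\ \mathbf w\in\mathcal B\}.$$

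In round $t$ the learner sees $\mathbf x_t\in\mathcal B$ and predicts $\hat y_t\in[0,1]$. It then sees $y_t\in\{0,1\}$ and pays $-\log\hat y_t$ if $y_t=1$, and $-\log(1-\hat y_t)$ otherwise. Its total loss is thus $-\log Q(y^T|\mathbf x^T)$, where $Q(y^T|\mathbf x^T)$ is the product of the probabilities it gave to the observed labels. For a fixed strategy and fixed $\mathbf x^T$, the function $Q(\cdot|\mathbf x^T)$ is a probability distribution on $\{0,1\}^T$.

For any $\mathbf w\in\mathbb R^d$, put

$$p_{\mathbf w}(1|\mathbf x)=1-p_{\mathbf w}(0|\mathbf x)=f(\langle\mathbf w,\mathbf x\rangle),\qquad P_{\mathbf w}(y^t|\mathbf x^t)=\prod_{s=1}^t p_{\mathbf w}(y_s|\mathbf x_s).$$

The *pointwise regret* is

$$R=\log\frac{\sup_{\mathbf w\in\mathcal B}P_{\mathbf w}(y^T|\mathbf x^T)}{Q(y^T|\mathbf x^T)}. \tag{2}$$

The numerator is positive because $P_{\mathbf 0}(y^T|\mathbf x^T)=2^{-T}$.

**Fixed Design:** When the strategy $g$ may be selected with knowledge of all the features, the regret is

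$$r_T^*(\mathcal H)=\sup_{\mathbf x^T}\inf_{g}\sup_{y^T}R. \tag{3}$$

**Sequential Design:** When the features arrive one at a time, the regret is

$$r_T^a(\mathcal H)=\sup_{\mathbf x_1}\inf_{\hat y_1}\sup_{y_1}\cdots\sup_{\mathbf x_T}\inf_{\hat y_T}\sup_{y_T}R. \tag{4}$$

*c) Main Contributions:* Theorem 1 below contains [3, Theorem 2] under the same hypotheses. In particular, $f$ need not be monotone or differentiable, and it may take the values $0$ and $1$. The proof invokes no result from the references. Its tools are Markov's inequality and the scaling of volume in $\mathbb R^d$. Section II states the theorem and compares the argument with earlier ones, and Section III gives the proof.

## II. Main Results

We begin by recalling what the existing proofs require.

For the lower bound, [3] identifies the regret with the logarithm of a Shtarkov sum. It splits time into $d$ blocks and restricts the weights to a cube so that the sum factors. It then bounds each factor by summing Stirling-type estimates over a window of binomial terms. For logistic models there are also lower bounds through the redundancy-capacity theorem, which use a distinguishable grid [6] or the van Trees inequality [7].

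For the upper bound, [3] covers $\mathcal B$ by a finite net and clips the predictions of the net near $0$ and $1$. It controls the clipping error by cases and then applies a regret bound for Bayesian mixtures. The simplest earlier proof we know is the later one by the same authors [8] (journal version [9]), which replaces clipping by a *smooth truncation* and gives $d\log(1+2LT/d)+2d$. That proof combines three lemmas: a covering number bound, a truncation lemma and a mixture bound. The lower bound in [8] again uses the Shtarkov sum.

Our proof rests instead on the following fact. If $\mathbf v$ is uniform on the ball $a\mathcal B$, then for every point $\mathbf z$ and every $\rho>0$,

$$\Pr\big[\|\mathbf v-\mathbf z\|\le\rho\big]\le(\rho/a)^d,\quad\text{with equality if }\|\mathbf z\|+\rho\le a. \tag{5}$$

Indeed, $(\rho/a)^d$ is the ratio of the volumes of the two balls, and the last condition puts one inside the other.

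Call a strategy *online* if $\hat y_t$ depends only on $(\mathbf x^t,y^{t-1})$. The next statement is standard (cf. [3, Theorem 1]), and we prove it only to be self-contained.

**Lemma 1.** *We have*

$$r_T^*(\mathcal H)\le r_T^a(\mathcal H)=\inf_{g\text{ online}}\ \sup_{\mathbf x^T,y^T}R.$$

**Theorem 1.** *For all integers $d,T\ge1$,*

$$\frac d2\log\frac{2c^2T}{d^2}-\log2\ \le\ r_T^*(\mathcal H)\ \le\ r_T^a(\mathcal H)\ \le\ d\log\Big(1+\frac{2LT}{d}\Big)+d. \tag{6}$$

*Consequently, if $d=O(T^{1/2-\varepsilon})$ for a fixed $\varepsilon>0$, then*

$$r_T^*(\mathcal H)=\Theta(d\log T),\qquad r_T^a(\mathcal H)=\Theta(d\log T).$$

The left side of (6) is $\frac d2\log T-d\log d-O(d)$, which is the estimate obtained in [3]. The right side improves on the bound $2d\log T-d\log d+O(d)$ of [3], and it is smaller by $d$ than the bound from [8] quoted above.

Both halves of the proof draw on earlier ideas. The lower bound is a finite-sample form of Rissanen's argument [4], and volume ratios replace packings in a similar way in the continuum Fano inequality of [10]. Here the features are drawn at random, so the estimator is an average of i.i.d. vectors of constant length. One variance computation then treats all coordinates together, whether or not $d$ divides $T$.

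For upper bounds, comparing volumes under a uniform prior is familiar from [11], [12] and [8, Theorem 4], the last of which also enlarges the parameter set as we do. Those arguments need the likelihood to remain large near its maximizer. A Lipschitz condition on $f$ does not ensure this, since a small change of $\mathbf w$ can make a factor vanish. We therefore average the *local maximum* of the likelihood. This single device does the work of both the net and the truncation.

The device may be viewed as a continuous version of the two-stage scheme in [13, Ch. 9], normalized one step at a time as in [2], [14]. Its cost per round, the factor $1+2L\delta$ below, is the same as the cost of smooth truncation in [8].

## III. Proof of the Main Results

### A. Proof of Lemma 1

Replacing each infimum in (4) by the prediction of a given online strategy cannot decrease the value. Hence $r_T^a(\mathcal H)\le\sup_{\mathbf x^T,y^T}R$ for every such strategy.

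Conversely, let $r>r_T^a(\mathcal H)$. If the part of (4) that remains after $t-1$ rounds is less than $r$, then for every $\mathbf x_t$ some $\hat y_t$ keeps it less than $r$ for both values of $y_t$. These choices form an online strategy with $R<r$ on all sequences, which proves the equality. An online strategy is also admissible in (3), so $r_T^*(\mathcal H)\le r_T^a(\mathcal H)$. ∎

### B. Proof of Theorem 1

**Lower bound.** Let $r>r_T^*(\mathcal H)$. By (2) and (3), for each $\mathbf x^T$ there is a distribution $Q(\cdot|\mathbf x^T)$ such that

$$P_{\mathbf w}(y^T|\mathbf x^T)\le e^r\,Q(y^T|\mathbf x^T)\qquad\text{for all }\mathbf w\in\mathcal B\text{ and all }y^T. \tag{7}$$

Draw $\mathbf x_1,\dots,\mathbf x_T$ independently and uniformly from the $d$ standard basis vectors. Write $P_{\mathbf w}$ and $Q$ for the resulting joint laws of $(\mathbf x^T,y^T)$. They live on a finite set, and $P_{\mathbf w}\le e^rQ$ by (7). Define

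$$\mathbf z=\frac1T\sum_{t=1}^T d\,\big(y_t-\tfrac12\big)\,\mathbf x_t,\qquad \rho=\frac d{\sqrt{2T}}.$$

Fix $\mathbf v\in c\mathcal B$. By (1) with $b=|v_i|/c$, there are numbers $w_i$ with $f(w_i)=\frac12+v_i$ and $|w_i|\le|v_i|/c$. Thus $\mathbf w=(w_1,\dots,w_d)\in\mathcal B$. Under $P_{\mathbf w}$, the vectors $d(y_t-\frac12)\mathbf x_t$ are i.i.d. with mean $\mathbf v$ and length $d/2$, so

$$\mathbb E\|\mathbf z-\mathbf v\|^2\le\frac{d^2}{4T}=\frac{\rho^2}2.$$

By Markov's inequality,

$$\tfrac12\le P_{\mathbf w}\big[\|\mathbf z-\mathbf v\|\le\rho\big]\le e^r\,Q\big[\|\mathbf z-\mathbf v\|\le\rho\big].$$

The law of $\mathbf z$ under $Q$ does not depend on $\mathbf v$. Average the two outer terms over $\mathbf v$ uniform on $c\mathcal B$, and apply (5) to each value of $\mathbf z$. This gives

$$\tfrac12\le e^r(\rho/c)^d.$$

Taking logarithms and letting $r$ decrease to $r_T^*(\mathcal H)$ proves the first inequality in (6).

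**Upper bound.** Let $\delta=d/(2LT)$, and now let $\mathbf v$ be uniform on $(1+\delta)\mathcal B$. Suppressing the features in the notation, define

$$\Phi(y^t)=\mathbb E_{\mathbf v}\max_{\mathbf u:\,\|\mathbf u-\mathbf v\|\le\delta}P_{\mathbf u}(y^t|\mathbf x^t),\qquad \Phi(\emptyset)=1.$$

The maximum is continuous in $\mathbf v$, so the expectation exists. By (5), a given $\mathbf w\in\mathcal B$ lies within $\delta$ of $\mathbf v$ with probability $(1+1/\delta)^{-d}$. Therefore

$$\Phi(y^t)\ge(1+1/\delta)^{-d}\,P_{\mathbf w}(y^t|\mathbf x^t)\qquad\text{for all }\mathbf w\in\mathcal B. \tag{8}$$

Taking $\mathbf w=\mathbf 0$ shows that $\Phi>0$.

If $\|\mathbf u-\mathbf v\|\le\delta$, the Lipschitz condition gives $p_{\mathbf u}(y|\mathbf x_t)\le p_{\mathbf v}(y|\mathbf x_t)+L\delta$ for $y\in\{0,1\}$. Apply this to the last factor of $P_{\mathbf u}(y^{t-1}y|\mathbf x^t)$ and sum over $y$ to get

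$$\Phi(y^{t-1}0)+\Phi(y^{t-1}1)\le(1+2L\delta)\,\Phi(y^{t-1}). \tag{9}$$

Consider the online strategy

$$\hat y_t=\frac{\Phi(y^{t-1}1)}{\Phi(y^{t-1}0)+\Phi(y^{t-1}1)}.$$

By (9), it gives the observed label probability at least $(1+2L\delta)^{-1}\Phi(y^t)/\Phi(y^{t-1})$. The product over $t$ telescopes, so

$$Q(y^T|\mathbf x^T)\ge(1+2L\delta)^{-T}\,\Phi(y^T)\ge e^{-d}\,\Phi(y^T).$$

Together with (8), this yields $R\le d\log(1+1/\delta)+d$ on every sequence. Since $1/\delta=2LT/d$, Lemma 1 completes the proof of (6).

Finally, if $d=O(T^{1/2-\varepsilon})$, then $T/d^2=\Omega(T^{2\varepsilon})$. By (6), both regrets lie between $\varepsilon d\log T-O(d)$ and $d\log T+O(d)$. Hence both are $\Theta(d\log T)$. ∎
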